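# Approximating Regularity: Exponent Two is Optimal for Local Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bipartite graph is *$\epsilon$-regular* if any two sets that contain at least an $\epsilon$-fraction of their sides span an edge density within $\epsilon$ of the overall one. Alon and Naor used their approximation of the cut-norm to distinguish, in polynomial time, $(\epsilon^3/2)$-regular graphs from graphs that are not $\epsilon$-regular. We ask how far the exponent $3$ can be lowered. A deterministic polynomial time algorithm lowers it to $2$. Our main result is an example showing that $2$ is the exact threshold for *local statistics*, that is, for sums of arbitrary functions of small induced subgraphs. Subgraphs on $O(\log(1/\epsilon))$ vertices suffice for exponent $2$, whereas exponent $c\in[4/3,2)$ requires $\epsilon^{-(6-3c)+o(1)}$ vertices. For general polynomial time algorithms our lower bounds are conditional. No exponent below $2$ is possible if the noisy planted sparse vector problem is hard, and none below $4/3$ is possible if the planted clique problem is hard.

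## 1 Introduction

Let $G$ be a bipartite graph with sides $A,B$ of size $n$. For nonempty $X\subset A$ and $Y\subset B$, let $d(X,Y)$ be the fraction of the pairs in $X\times Y$ that are edges. The graph is *$\epsilon$-regular* if
$$|d(X,Y)-d(A,B)|<\epsilon\qquad\text{whenever }|X|,|Y|\ge\epsilon n .$$
Deciding this property is co-NP-complete [1], so algorithms settle for a gap version. Say that an algorithm has *exponent* $c$ if, for some constant $a>0$ and for all $n$ and $\epsilon$, it distinguishes $a\epsilon^c$-regular graphs from graphs that are not $\epsilon$-regular. Here $\epsilon$ is part of the input, and may be a negative power of $n$.

Alon, Duke, Lefmann, Rödl and Yuster [1] gave a polynomial time algorithm with exponent $4$. Alon and Naor [3] obtained exponent $3$, as the first application of their constant factor approximation of the cut-norm. Fox, Lovász and Zhao [13, 14] showed that the gap can be made arbitrarily small, in time at least exponential in $1/\epsilon$. As far as we know, $3$ has remained the best exponent in polynomial time, and no lower bound beyond $1$ was known.

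A better estimate of the cut-norm would not help. A deviation of order $\epsilon$ on one $\epsilon n$ by $\epsilon n$ block and a deviation of order $\epsilon^3$ on a block of linear size give cut-norms of the same order. We first show that the largest singular value does better, and yields exponent $2$ with no semidefinite programming (Theorem 2.2). Singular values were used for this purpose by Frieze and Kannan [15], with a larger exponent, and their relation to other notions of discrepancy is studied in [6, 7]. The new point is a rounding that loses only a constant factor.

Most of the paper shows why one should not expect to go further. A function $f$ on graphs with vertex set $V=A\cup B$ is a *$D$-local statistic* if
$$f(G)=\sum_{U\subset V,\ |U|\le D}f_U(G[U]),$$
where each $f_U$ is an arbitrary real function of the labelled subgraph induced on $U$. Examples include linear combinations of counts of subgraphs with at most $D$ vertices, and polynomials of degree at most $D/2$ in the adjacency matrix. Thus the class contains the usual count of $4$-cycles, as well as the traces that underlie spectral tests. We say that $f$ *separates* $(\delta,\epsilon)$ if
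$$|f(G)|\le1\ \text{ for all $\delta$-regular }G,\qquad f(G)\ge2\ \text{ for all $G$ that are not $\epsilon$-regular}.$$
Nothing is required of $f$ on other graphs, and it need not be efficiently computable.

An $O(\log(1/\epsilon))$-local statistic separates $(\epsilon^2/10,\epsilon)$ (Corollary 2.3). Our main result, Theorem 4.1, is that for fixed $4/3\le c<2$ and small $\epsilon$, there are arbitrarily large graph sizes for which separating $(\epsilon^c,\epsilon)$ requires
$$D>\frac{\epsilon^{-(6-3c)}}{\log^3(1/\epsilon)} .$$
The bound for $c=4/3$ applies to all smaller $c$ as well. The required locality therefore passes from logarithmic to polynomial precisely at exponent $2$. This statement is unconditional.

For arbitrary polynomial time algorithms we need an assumption. The same example excludes every exponent below $2$ if it is hard to detect a noisy sparse vector in a random subspace (Theorem 4.2). A simpler reduction excludes every exponent below $4/3$ under the planted clique conjecture (Theorem 4.3).

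The example assigns to each vertex $v$ a vector $z_v\in\mathbb R^r$, where $r\approx\epsilon^{-4}$, and joins $a$ to $b$ with a probability that depends on $z_a\cdot z_b$. If the vectors are Gaussian, the graph is $\delta$-regular once $n$ is about $\delta^{-3}$. If roughly an $\epsilon$-fraction of them are moved by about $\epsilon^{-1/2}$ along a hidden direction, it is not $\epsilon$-regular. We shrink the Gaussian noise in that direction so that the covariance does not change. The direction then stays hidden as long as $n\ll\epsilon^2r^2\approx\epsilon^{-6}$. The two conditions on $n$ are compatible exactly when $\delta\gg\epsilon^2$.

The distribution of the vectors is a noisy form of the planted sparse vector model [16, 19], whose threshold for low degree polynomials was found by Mao and Wein [19]. The idea of hiding a solution without disturbing the spectrum, in order to show that certification is hard, appears in the work of Bandeira, Kunisky and Wein [5]. Our contribution is a passage from vectors to graphs that loses nothing in the exponent. Since the graph is not a low degree function of the vectors, we also need a version of the bound of [19] for arbitrary functions of few vectors, in the spirit of [8, 18], and we prove it here.

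Section 2 contains the algorithm. The example is constructed and analyzed in Section 3, and the lower bounds are derived in Section 4. Section 5 contains some remarks and open problems.

## 2 Approximating regularity

Put $d=d(A,B)$. Let $t_{ab}=1-d$ if $ab$ is an edge and $t_{ab}=-d$ otherwise. In this section, norms and inner products are taken with respect to the uniform probability measures on $A$ and $B$. Define $(Tg)(a)=\frac1n\sum_bt_{ab}g(b)$, and let $\sigma$ be the norm of $T$ as an operator on $L_2$. As $|t_{ab}|\le1$, we have $\|Tg\|_\infty\le\|g\|_2$, and the same holds for $T^*$. In particular $\sigma\le1$.

**Lemma 2.1** *(i) If $G$ is not $\epsilon$-regular, then $\sigma\ge\epsilon^2$.*

*(ii) Given a unit vector $g$ with $s=\|Tg\|_2>0$, one can efficiently find $X\subset A$ and $Y\subset B$, each of size at least $sn/9$, with $|d(X,Y)-d|\ge s/9$. In particular, if $G$ is $\delta$-regular then $\sigma<9\delta$.*

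**Proof:** If $X,Y$ violate $\epsilon$-regularity, then
$$\sigma\ge\frac{|\langle 1_X,T1_Y\rangle|}{\|1_X\|_2\|1_Y\|_2}=|d(X,Y)-d|\,\frac{\sqrt{|X||Y|}}{n}\ge\epsilon^2 .$$

For (ii), let $x=Tg/s$ and $y=T^*x/\|T^*x\|_2$. Since $\|T^*x\|_2\ge\langle T^*x,g\rangle=s$, these are unit vectors satisfying
$$\|x\|_\infty\le1/s,\qquad\|y\|_\infty\le1/s,\qquad\langle x,Ty\rangle\ge s .$$
Let $k=\lceil sn/9\rceil$, and let $P$ be the polytope of all functions on $n$ points with mean $1$ and values in $[0,n/k]$. Its vertices are the functions $\frac nk1_X$ with $|X|=k$.

Let $x_+,x_-$ be the positive and negative parts of $x$, and put $p_\pm=x_\pm+1-E[x_\pm]$. These functions are nonnegative, have mean $1$, and are at most $2/s$. They lie in $P$: this is automatic if $k=1$, and otherwise $k\le2sn/9$. Moreover,
$$x=p_+-p_-+E[x]\cdot1 .$$
Thus $x$ is a combination of three members of $P$ with coefficients of absolute value at most $1$, and so is $y$. One of the nine resulting pairs $p,p'$ satisfies $|\langle p,Tp'\rangle|\ge s/9$.

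This quantity is convex in each argument. We can therefore replace $p$, and then $p'$, by a vertex of $P$ without decreasing it, and each replacement only requires sorting. For two vertices the quantity equals $|d(X,Y)-d|$. $\Box$

The power method, started from each coordinate vector, finds a unit vector $g$ with $s\ge0.95\sigma$ in deterministic polynomial time. If $s<0.95\epsilon^2$, then $G$ is $\epsilon$-regular by (i). Otherwise we apply (ii). As $0.95/9>1/10$, there is room to carry out the normalizations with finite precision, and we obtain the following.

**Theorem 2.2** *There is a deterministic polynomial time algorithm which, given $G$ and $\epsilon$, either correctly reports that $G$ is $\epsilon$-regular, or finds $X\subset A$ and $Y\subset B$, each of size at least $\epsilon^2n/10$, with $|d(X,Y)-d(A,B)|\ge\epsilon^2/10$.* $\Box$

**Corollary 2.3** *For every $n$ and $0<\epsilon<1/2$, some $O(\log(1/\epsilon))$-local statistic separates $(\epsilon^2/10,\epsilon)$.*

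**Proof:** Take $f=2\epsilon^{-4q}\,\mathrm{tr}\,(T^*T)^q$. This is a polynomial of degree $2q$ in the adjacency matrix, and hence it is $4q$-local. If $G$ is not $\epsilon$-regular, then $f\ge2$ by Lemma 2.1. If $G$ is $(\epsilon^2/10)$-regular, then $\sigma<0.9\epsilon^2$. Since $\mathrm{tr}\,T^*T\le1$, this gives $0\le f\le2\epsilon^{-4}(0.9)^{2q-2}$, which is at most $1$ for a suitable $q=O(\log(1/\epsilon))$. $\Box$

## 3 Hiding an irregular pair

Fix $c\in[4/3,2)$. From now on $\epsilon$ tends to $0$, implied constants may depend on $c$, and vectors carry the usual Euclidean norm. Put
$$L=\log\frac1\epsilon,\qquad\delta=\epsilon^c,\qquad n=\lceil\delta^{-3}L^2\rceil,\qquad D=\lfloor\epsilon^{3c-6}L^{-3}\rfloor, \tag{1}$$
$$\rho=4\epsilon,\qquad h=\frac1{2\rho},\qquad r=\lfloor h^4\rfloor . \tag{2}$$
Note that $\log n=\Theta(L)$, $D\le\epsilon^{-2}L^{-3}$ and $h/\sqrt r\ge8\epsilon$.

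### 3.1 The construction

Let $g_v$, $v\in V$, be independent standard Gaussian vectors in $\mathbb R^r$. We define two distributions of vectors $(z_v)_{v\in V}$.

Under $P_0$, let $z_v=g_v$.

Under $P_1$, choose a uniformly random unit vector $u$. Choose independent variables $\xi_v$, equal to $1$ or $-1$ with probability $\rho/2$ each, and to $0$ otherwise. Put
$$z_v=\sqrt h\,\xi_vu+Rg_v, \tag{3}$$
where $R$ is the linear map that multiplies $u$ by $1/\sqrt2$ and fixes $u^\perp$. Since $h\rho=1/2$, the covariance of $z_v$ given $u$ is the identity.

In both cases, given the vectors, join each $a\in A$ to each $b\in B$ independently with probability
$$\frac12+\frac12\sin\Big(\frac{z_a\cdot z_b}{\sqrt r}\Big). \tag{4}$$
We write $E_0,E_1$ for the corresponding expectations.

We use two standard facts, which can be found in [10]. A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2K^2)}$. The operator norm of a $k$ by $r$ standard Gaussian matrix exceeds $\sqrt k+\sqrt r+t$ with probability at most $e^{-t^2/2}$.

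For $X\subset A$, let $Z_X$ be the matrix whose rows are $z_a$, $a\in X$.

**Lemma 3.1** *Let $X\subset A$ and $Y\subset B$ have size $k$. Condition on all the vectors $z_a$, $a\in A$, and under $P_1$ also on $u$ and on all $\xi_v$. If $\|Z_X\|\le M$, then $d(X,Y)$ deviates from its conditional mean by more than $t$ with probability at most*
$$2\exp\Big(-\frac{t^2k^2r}{2M^2}\Big)+2\exp\Big(-\frac{t^2k^2}2\Big).$$

**Proof:** Consider the average of (4) over $X\times Y$. Suppose that the matrix with rows $z_b$, $b\in Y$, is changed by $\Delta$. By the Cauchy–Schwarz inequality, the average changes by at most
$$\frac{k\,\|Z_X\Delta^T\|_F}{2k^2\sqrt r}\le\frac{M}{2k\sqrt r}\|\Delta\|_F ,$$
where $\|\cdot\|_F$ is the Frobenius norm. As $\|R\|\le1$, the average is an $M/(2k\sqrt r)$-Lipschitz function of $(g_b)_{b\in Y}$. The first term bounds the probability that it deviates from its mean by more than $t/2$. By Hoeffding's inequality, the second term bounds the probability that $d(X,Y)$ deviates from this average by more than $t/2$. $\Box$

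### 3.2 Regularity and irregularity

**Lemma 3.2** *Under $P_0$, with probability at least $1-e^{-1/\epsilon^2}$, all sets $X\subset A$, $Y\subset B$ of size $k=\lfloor\delta n\rfloor$ satisfy $|d(X,Y)-\frac12|\le\delta/4$. In this case $G$ is $\delta$-regular.*

**Proof:** By the union bound, with probability at least $1-n^{-k}$, every $X$ of size $k$ satisfies
$$\|Z_X\|\le M:=\sqrt r+3\sqrt{k\log n}.$$
Fix such vectors $z_a$. The sine is odd and each $z_b$ is symmetric, so the conditional mean of $d(X,Y)$ is exactly $1/2$. By Lemma 3.1, a given pair $X,Y$ violates the assertion with probability at most
$$4\exp\Big(-\Omega\Big(k\cdot\min\Big\{\delta^2k,\ \frac{\delta^2r}{\log n}\Big\}\Big)\Big).$$
Now $\delta^2k\ge L^2/2$, and $\delta^2r=\Omega(\epsilon^{2c-4})$ with $c<2$. Hence the minimum is much larger than $\log n$, and the probability is at most $n^{-3k}$. There are at most $n^{2k}$ pairs, so the total probability of failure is at most $2n^{-k}\le e^{-1/\epsilon^2}$.

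By averaging, the estimate extends to all larger sets, including $A$ and $B$. This gives $\delta$-regularity. $\Box$

**Lemma 3.3** *Under $P_1$, with probability at least $1-e^{-1/\epsilon^2}$, the graph $G$ is not $\epsilon$-regular.*

**Proof:** Let $q=\lceil\epsilon n\rceil$. As $c\ge4/3$, we have $q\ge\epsilon^{-3}$, so we may discard a bounded number of events of probability $e^{-\Omega(q)}$.

Condition on $u$ and on all $\xi_v$. By Chernoff's bound, we may assume that there are sets $X\subset A$ and $Y_+,Y_-\subset B$, each of size $q$, such that $\xi=1$ on $X\cup Y_+$ and $\xi=-1$ on $Y_-$. The formula for the Gaussian characteristic function shows that, given the vectors $z_a$, the mean of $d(X,Y_\pm)$ is
$$\frac12\pm\frac1{2q}\sum_{a\in X}\psi(z_a),\qquad\text{where}\quad\psi(z)=\sin\Big(\sqrt{\frac hr}\;z\cdot u\Big)\,e^{-\|Rz\|^2/(2r)} . \tag{5}$$

For $a\in X$, write $z_a=su+z'$ with $z'\perp u$. Then $s$ is Gaussian with mean $\sqrt h$ and variance $1/2$, and is independent of $z'$. We have
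$$E\big[e^{-\|z'\|^2/(2r)}\big]=(1+1/r)^{-(r-1)/2}\ge e^{-1/2}.$$
Also, with $\tau=\sqrt{h/r}$,
$$\big|\sin(\tau s)e^{-s^2/(4r)}-\tau s\big|\le(\tau^3+\tau/r)|s|^3 .$$
Since $E|s|^3=O(h^{3/2})$, it follows that
$$E[\psi(z_a)]\ge e^{-1/2}\frac h{\sqrt r}\big(1-O(h^2/r)\big)\ge4.5\,\epsilon .$$

The Lipschitz constant of $\psi$ is at most $\tau+1/\sqrt r\le2\tau$. Therefore $\frac1q\sum_{a\in X}\psi(z_a)\ge4\epsilon$, except with probability $2\exp(-\epsilon^2rq/(32h))=e^{-\Omega(q)}$. Except with probability $e^{-q/2}$, we also have
$$\|Z_X\|\le\sqrt{qh}+2(\sqrt q+\sqrt r)=O(\sqrt{qh}),$$
where we used $qh\ge r$.

Apply Lemma 3.1 to $X,Y_\pm$ with $t=\epsilon$. The two exponents are $\Omega(q/\epsilon)$ and $\Omega(\epsilon^2q^2)$, and both are $\Omega(q)$. By (5), outside the discarded events,
$$d(X,Y_+)\ge\tfrac12+\epsilon\qquad\text{and}\qquad d(X,Y_-)\le\tfrac12-\epsilon .$$
One of these two densities differs from $d(A,B)$ by at least $\epsilon$. $\Box$

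### 3.3 Local statistics

Let $\xi$ be distributed as $\xi_v$, and let $g$ be an independent standard Gaussian variable. Let $\lambda$ be the density of $\sqrt h\,\xi+g/\sqrt2$ with respect to the standard Gaussian measure on the line. It is a bounded function. Given $u$, the density of the vector (3) with respect to the standard Gaussian measure on $\mathbb R^r$ is $\lambda(z\cdot u)$. For unit vectors $u,u'$ with $u\cdot u'=\theta$ and a standard Gaussian vector $z$, define
$$\chi(\theta)=E\big[(\lambda(z\cdot u)-1)(\lambda(z\cdot u')-1)\big].$$

**Claim 3.4** *For all $\theta\in[-1,1]$ we have $0\le\chi(\theta)\le2e^{h|\theta|}$. If $|\theta|\le\theta_0:=1/(8eh)$, then $\chi(\theta)=O(h^2\theta^4)$.*

**Proof:** Let $H_j$ be the Hermite polynomials, defined by $e^{ts-t^2/2}=\sum_jH_j(s)t^j/j!$. Then $\lambda=\sum_jm_jH_j/j!$, where $m_j=E[H_j(\sqrt h\,\xi+g/\sqrt2)]$. Comparing generating functions gives
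$$m_j=E[\zeta^j],\qquad\text{where}\quad\zeta=\sqrt h\,\xi+ig/\sqrt2 .$$
The expectation of $H_j(z\cdot u)H_l(z\cdot u')$ is $j!\,\theta^j$ if $j=l$, and is $0$ otherwise. Hence, for an independent copy $\zeta'=\sqrt h\,\xi'+ig'/\sqrt2$ of $\zeta$,
$$1+\chi(\theta)=\sum_{j\ge0}\frac{m_j^2\theta^j}{j!}=E\big[e^{\theta\zeta\zeta'}\big]. \tag{6}$$
The last step is justified by $E[e^{|\zeta||\zeta'|}]\le(E[e^{|\zeta|^2/2}])^2<\infty$.

The odd moments $m_j$ vanish, so $\chi\ge0$. Integrating the right side of (6) over $g'$ gives $\exp(\theta\zeta\sqrt h\,\xi'-\theta^2\zeta^2/4)$, whose absolute value is at most $\exp(h|\theta|+g^2/8)$. As $E[e^{g^2/8}]<2$, the first assertion follows.

For the second, the essential fact is that $m_2=h\rho-1/2=0$. For $j\ge4$, the bound $E|g|^j\le j^{j/2}$ gives
$$|m_j|\le j^{j/2}+\rho(\sqrt h+\sqrt j)^j\le2\rho(4hj)^{j/2}.$$
Thus $m_j^2/j!\le4\rho^2(4eh)^j$. For $|\theta|\le\theta_0$, summing the geometric series yields $\chi(\theta)\le8\rho^2(4eh\theta)^4=O(h^2\theta^4)$. $\Box$

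**Proposition 3.5** *Every $D$-local statistic $f$ satisfies*
$$\big(E_1[f]-E_0[f]\big)^2\le O(1/L)\cdot\mathrm{Var}_0[f].$$

**Proof:** Let $F$ be the conditional expectation of $f$ given the vectors. It is the same function under both distributions, and $\mathrm{Var}_0[F]\le\mathrm{Var}_0[f]$. Moreover, $F$ is a sum of functions that each depend on at most $D$ of the vectors.

The density of the vectors under $P_1$ with respect to $P_0$ is
$$E_u\prod_{v\in V}\lambda(z_v\cdot u)=\sum_{U\subset V}\Lambda_U,\qquad\text{where}\quad\Lambda_U=E_u\prod_{v\in U}\big(\lambda(z_v\cdot u)-1\big).$$
The function $\Lambda_U$ has mean zero in each variable $z_v$ with $v\in U$. Hence these functions are pairwise orthogonal under $P_0$, and those with $|U|>D$ are orthogonal to $F$. Also $E_0[\Lambda_U^2]=E[\chi(\theta)^{|U|}]$, where $\theta$ is the inner product of two independent random unit vectors in $\mathbb R^r$. By the Cauchy–Schwarz inequality, it suffices to prove that
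$$\sum_{t=1}^D\binom{2n}tE\big[\chi(\theta)^t\big]=O(1/L). \tag{7}$$

The even moments of $\theta$ are at most those of a centered Gaussian of variance $1/r$. Therefore
$$E[\theta^{4t}]\le(4t/r)^{2t},\qquad E[e^{x\theta}]\le e^{x^2/(2r)},\qquad \mathrm{Prob}[|\theta|>\theta_0]\le2e^{-r\theta_0^2/2}.$$
By Claim 3.4, the event $|\theta|\le\theta_0$ contributes to the $t$-th term of (7) at most
$$\Big(\frac{2en}t\cdot O(h^2)\cdot\frac{16t^2}{r^2}\Big)^t\le\big(O(nD\epsilon^6)\big)^t=\big(O(1/L)\big)^t .$$
These contributions sum to $O(1/L)$.

By Claim 3.4 and the Cauchy–Schwarz inequality, the complementary event contributes at most
$$(4n)^t\,E\big[e^{2ht|\theta|}\big]^{1/2}\,\mathrm{Prob}[|\theta|>\theta_0]^{1/2}\le2\exp\Big(t\log(4n)+\frac{h^2t^2}r-\frac{r\theta_0^2}4\Big).$$
Since $t\le\epsilon^{-2}L^{-3}$, the first two terms in the exponent are $o(\epsilon^{-2})$, whereas $r\theta_0^2=\Theta(\epsilon^{-2})$. These contributions sum to $e^{-\Omega(1/\epsilon^2)}$, and (7) follows. $\Box$

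## 4 Hardness of approximation

### 4.1 An unconditional bound

A separating statistic may be very large on the rare graphs for which Lemma 3.2 or Lemma 3.3 fails. It remains to show that it cannot be large enough for these graphs to matter.

**Theorem 4.1** *Fix $4/3\le c<2$, let $\epsilon$ be sufficiently small, and let $n$ be as in (1). Consider graphs whose two sides have size equal to any given multiple of $n$. No $\lfloor\epsilon^{3c-6}/\log^3(1/\epsilon)\rfloor$-local statistic separates $(\epsilon^c,\epsilon)$ on these graphs.*

**Proof:** Call a graph with sides of size $n$ *balanced* if $|d(X,Y)-\frac12|\le\delta/3$ for all $X,Y$ of size $k=\lfloor\delta n\rfloor$. Consider a blow-up of a balanced graph, in which all vertices are replaced by the same number of copies. A set containing at least a $\delta$-fraction of a side projects to a probability measure on the original side, with all weights at most $1/(\delta n)\le1/k$. Such a measure is a mixture of uniform measures on $k$-sets. Hence the blow-up is $\delta$-regular. A blow-up of a graph that is not $\epsilon$-regular is clearly not $\epsilon$-regular.

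Suppose that the theorem fails. Composing the separating statistic with the blow-up gives a $D$-local statistic $f$ on graphs with sides of size $n$. It satisfies $|f|\le1$ on balanced graphs, and $f\ge2$ on graphs that are not $\epsilon$-regular. We claim that for every graph $G$,
$$|f(G)|\le(4n+2)^D=e^{o(1/\epsilon^2)} . \tag{8}$$

Fix a graph $G^0$ satisfying the conclusion of Lemma 3.2. For $U\subset V$, let $G_U$ agree with $G$ on the pairs inside $U$, and with $G^0$ on all other pairs. If $|U|\le D$, then the density of any two $k$-sets in $G_U$ differs from that in $G^0$ by at most
$$D^2/k^2=O(\epsilon^{-4}\delta^4L^{-10})=o(\delta),$$
where we used $\delta^3\le\epsilon^4$. Thus $G_U$ is balanced and $|f(G_U)|\le1$.

By locality, the map $U\mapsto f(G_U)$ is a multilinear polynomial of degree at most $D$ in the indicator vector of $U$. By inclusion–exclusion, each of its coefficients is a signed sum of at most $2^D$ values at sets of size at most $D$. There are at most $(2n+1)^D$ coefficients. Evaluating the polynomial at $U=V$ gives (8).

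Combining (8) with Lemmas 3.2 and 3.3, we get
$$E_0[f]\le1+o(1),\qquad E_0[f^2]\le1+o(1),\qquad E_1[f]\ge2-o(1).$$
This contradicts Proposition 3.5. $\Box$

### 4.2 Sparse vectors

Consider $N$ vectors in $\mathbb R^r$ that are either independent standard Gaussians, or are generated as in (3) with $h=1/(2\rho)$. Here $N,r,\rho$ are free parameters. In the second case, the column space of the resulting $N$ by $r$ matrix contains the vector $(z_v\cdot u)_v$. This is a scaled sign vector with about $\rho N$ nonzero entries, plus Gaussian noise of the same expected squared length.

**Sparse vector hypothesis.** *Let $\alpha>1$ and $\beta>0$ be constants with $\alpha+2\beta<2$. If $N=r^{\alpha+o(1)}$ and $\rho=r^{-\beta+o(1)}$, then no randomized polynomial time algorithm distinguishes the two cases with error probability tending to zero.*

The vectors are given to polynomially many bits of precision. The hypothesis says that the threshold $N\approx\rho^2r^2$ of the known spectral method [16, 19] cannot be improved by a polynomial factor. It is unproved, and is supported by the lower bounds for restricted classes of algorithms in [11, 19]. Some noise is needed in its statement, because the noiseless problem can be solved by lattice reduction [12, 20].

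**Theorem 4.2** *Under the sparse vector hypothesis, no randomized polynomial time algorithm for regularity has exponent smaller than $2$. Only the case $\beta=1/4$ of the hypothesis is needed.*

**Proof:** Suppose that an algorithm has exponent $c'<2$, and fix $c$ with $\max\{c',4/3\}<c<2$. For small $\epsilon$ the algorithm distinguishes $\epsilon^c$-regular graphs from graphs that are not $\epsilon$-regular. By repetition we may assume that its error probability tends to zero.

Given $r$, choose $\epsilon$ so that (2) holds, and let $N=2n$, with $n$ as in (1). Then $\alpha=3c/4>1$ and $\beta=1/4$, so $\alpha+2\beta<2$. From the $N$ input vectors, generate a graph according to (4). By Lemmas 3.2 and 3.3, running the algorithm on this graph distinguishes the two cases. $\Box$

### 4.3 Planted cliques

The *planted clique conjecture* (see [2, 17]) concerns the random graph $G(N,1/2)$, with or without a clique added on a random set of $\kappa=\lceil N^{1/2-\gamma}\rceil$ vertices. It asserts that for every fixed $0<\gamma<1/2$, no randomized polynomial time algorithm distinguishes the two cases with error probability tending to zero. The next reduction spreads out the clique by Hadamard matrices, an idea taken from the reflection cloning of Brennan, Bresler and Huleihel [9]. The parameters (1) and (2) are not used here.

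**Theorem 4.3** *Under the planted clique conjecture, no randomized polynomial time algorithm for regularity has exponent smaller than $4/3$.*

**Proof:** Given $1\le c<4/3$, fix $\gamma>0$ with $c(1/4+2\gamma)<1/3$. Let $n$ and $\ell$ be powers of two with $N/4<n\le N/2$ and $n^{1/4}/2<\ell\le n^{1/4}$. Put
$$\epsilon=n^{-1/4-2\gamma},\qquad\delta=n^{-1/3}\log n=o(\epsilon^c),\qquad k=\lceil\delta n\rceil .$$
Fix disjoint sets $A,B$ of $n$ vertices of the input graph, and let $M$ be the $\pm1$ adjacency matrix between them. Let $K\subset A$ and $K'\subset B$ be the sets of planted vertices, which are empty if there is no planted clique. Given these sets, $M=M_0+1_K1_{K'}^T$, where $M_0$ vanishes on $K\times K'$ and has independent uniform signs elsewhere.

Let $H$ be the orthogonal block diagonal matrix whose blocks are the $\ell$ by $\ell$ Sylvester–Hadamard matrix divided by $\sqrt\ell$. Compute
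$$W=HMH^T=W_0+vw^T,\qquad\text{where}\quad W_0=HM_0H^T,\quad v=H1_K,\quad w=H1_{K'} .$$
Join $a$ to $b$ independently with probability $\frac12+W_{ab}/(2\log n)$, truncated to $[0,1]$.

The expected number of blocks containing at least four planted vertices is $O((n/\ell)(\kappa\ell/n)^4)=o(1)$. Hence, with high probability, all entries of $v$ and $w$ have absolute value at most $3/\sqrt\ell$. For fixed vectors $x,y$, Hoeffding's inequality gives
$$\mathrm{Prob}\big[\,|x^TW_0y|>t\|x\|\|y\|\,\big]\le2e^{-t^2/2}.$$
It follows that, with high probability, all entries of $W_0$ are $O(\sqrt{\log n})$, so no truncation occurs. It also follows that all $k$ by $k$ submatrices of $W_0$ have average $O(\sqrt{\log n/k})=o(\delta)$. The same bound holds for the errors caused by sampling the edges. Consequently, with high probability,
$$d(X,Y)=\frac12+\frac{\bar v(X)\,\bar w(Y)}{2\log n}+o(\delta)\qquad\text{for all }|X|,|Y|\ge k, \tag{9}$$
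where the bars denote averages. If there is no planted clique, (9) shows that the graph is $\delta$-regular.

Suppose that there is a planted clique. With high probability each of $K,K'$ has $\Omega(\kappa)$ members that are alone in their blocks. At least half of the entries in each column of a Sylvester–Hadamard matrix are positive. Thus $v$ and $w$ equal $1/\sqrt\ell$ on sets $X$ and $Y$ of size $\Omega(\kappa\ell)$, which exceeds both $\epsilon n$ and $k$. Both vectors have at most $\kappa\ell=o(n)$ nonzero entries, so $\bar v(A)\bar w(B)=o(1/\ell)$. By (9),
$$d(X,Y)-d(A,B)=\frac{1-o(1)}{2\ell\log n}\ge\epsilon .$$
The graph is therefore not $\epsilon$-regular, and an algorithm with exponent $c$ would detect the clique. $\Box$

## 5 Concluding remarks

- At $c=4/3$, the locality in Theorem 4.1 is $\epsilon^{-2}$ up to logarithms. This is also the number of vertices that exhaustive sampling, as in [4], has to guess in order to reach exponent $1$. Suppose that $X,Y$ have size $q=\lceil\epsilon n\rceil$ and $d(X,Y)\ge d(A,B)+\epsilon$, the other sign being symmetric. Sample $t$ vertices of $X$, and use them to estimate $d(X,\{b\})$ for each $b\in B$. By Hoeffding's inequality, the largest average error over a set of $q$ vertices has expectation at most $\epsilon/8+2\epsilon^{-1}e^{-t\epsilon^2/32}$. This is at most $\epsilon/4$ for some $t=O(\epsilon^{-2}\log(1/\epsilon))$. For some sample, therefore, the set $Y'$ of the $q$ largest estimates satisfies $d(X,Y')\ge d(A,B)+\epsilon/2$. Trying all samples, and taking the best $X$ for each $Y'$, gives exponent $1$ in time $n^{O(t)}$.

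- For $4/3<c<2$ we do not know whether the power $6-3c$ in Theorem 4.1 is best possible. In particular, is there an algorithm with exponent $c$ and running time $n^{O(\epsilon^{-\eta})}$, where $\eta\to0$ as $c\to2$?

- Theorem 4.1 does not formally cover semidefinite hierarchies. It would be interesting to show that sum-of-squares proofs of constant degree cannot certify the $\epsilon$-regularity of a graph drawn from $P_0$.

- We do not know how to obtain the conclusion of Theorem 4.2 from the planted clique conjecture, or how to exclude any exponent larger than $1$ assuming only $P\ne NP$.
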